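# Reinforcement Learning with Asynchronous Change Points: Least Favourable Pasts and Sharp Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers offline reinforcement learning from $N$ subjects who form unknown clusters according to their current dynamics. Each subject reached these dynamics at its own time, and its earlier history is arbitrary. Existing methodology learns from the largest data rectangle that contains no change point. We ask what the best use of all the data is. When change points arrive at rate $\lambda$, we show that the local minimax regret in a finite Markov decision process is asymptotically
$$0.407\ldots\times\lambda^{1/2}N^{-1/4}\sum_k w_k^{3/4}\sigma_k .$$
Here $w_k$ is the proportion of subjects in cluster $k$, and $\sigma_k^2$ is the efficiency bound for comparing its two best policies. Thus $N$ asynchronous subjects carry the information of order $\sqrt N$ synchronous ones. The optimal procedure detects no change point. It accumulates each subject's temporal difference errors between two reflecting barriers and averages the results. For a class of two-hypothesis problems, we prove that reflection is exactly minimax for every sample size and every change point distribution.

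## 1 Introduction

Offline reinforcement learning (RL) owes much of its statistical power to pooling transitions over time and across subjects. In mobile health, neither form of pooling is automatically valid. People respond differently to a prompt, and their responses change with their circumstances.

Hu et al. (2022) call such environments *doubly inhomogeneous*. They assume that the subjects form finitely many clusters at the last observation time $T$, and that subject $i$ has followed its current dynamics for $\tau_i$ steps. They require no homogeneity or stationarity before that. The usable data of a cluster $\mathcal C$ then form a staircase with rows of lengths $\tau_i$. As an acknowledged compromise, they keep the *best data rectangle*, whose width is $\min_{i\in\mathcal C}\tau_i$. When this minimum is proportional to $T$, and under signal strength conditions, they obtain regret $(NT)^{-1/2}$ up to logarithms.

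That requirement is natural when a common event changes everybody at once. If subjects change independently, its probability is exponentially small in $N$. Somebody has always changed recently, so the rectangle narrows as fast as the cohort grows. This raises the question studied here: **how much of the staircase can be used, and by what procedure?**

### 1.1 Contributions

1. **Methodologically**, we replace the rectangle by a reflected accumulator for each subject. The algorithm needs neither the clusters nor their number, and no condition is placed on the size of the changes.

2. **Theoretically**, we give two optimality results.
   - Theorem 1 constructs least favourable pasts in finite samples. Their likelihood ratio is a random walk reflected at two barriers.
   - Theorem 2 determines the local asymptotic minimax regret, including its constant, and shows that the algorithm approaches it. Even an oracle restricted to the true rectangles is worse by a diverging factor (Proposition 1).

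The paper is theoretical and reports no experiments.

### 1.2 Related work

Earlier work falls into three groups.

1. **Inhomogeneous learning.** Li et al. (2022) treat change points in RL, Chen et al. (2024) treat latent clusters, and Bian et al. (2025) evaluate policies under a latent factor model for both inhomogeneities. Bardwell et al. (2019) estimate most recent change points shared by many series of a panel. Gafni et al. (2026) study online learning under multiple change points. These works do not address the minimax value of pooling subjects with individual change points and arbitrary pasts.

2. **Robust inference.** Huber (1965) found least favourable distributions for contamination neighbourhoods, and Huber and Strassen (1973) extended them to capacities. Recent work covers unequal contamination rates (Chaudhuri et al., 2025) and sample complexity (Vallinayagam et al., 2026). In these contamination models an observation is either wholly clean or wholly corrupt. The same holds for the untrusted batches of Qiao and Valiant (2018) and Jain and Orlitsky (2020).

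   Batch methods applied to a well-chosen window give an upper bound of the right order, and our pilot estimator is of this kind. They provide neither a lower bound for our model nor the constant. Theorem 1 iterates Huber's construction through time. The scaling in Theorem 2 is that of shrinking neighbourhoods (Rieder, 1994), and reducing treatment choice to a hardest pair follows Hirano and Porter (2009) and Stoye (2012).

3. **Reflected statistics.** The statistic itself has a long history. The CUSUM of Page (1954) has one barrier. Two barriers occur in the finite-memory tests of Hellman and Cover (1970) and in the non-restarting charts of Gandy and Lau (2013). Lau and Gandy (2013) prove that those charts are optimal for a sequential detection problem. To our knowledge, the minimax property against arbitrary pasts is new.

### 1.3 Organisation of the paper

Section 2 sets up the model, Section 3 describes the algorithm and Section 4 states the theory. All proofs are in the Appendix.

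## 2 Preliminaries: RL with asynchronous change points

### 2.1 Data, policy and regret

***Data.*** We observe independent trajectories $(S_{i,0},A_{i,0},\dots,S_{i,T})$ for $1\le i\le N$, and write $O_{i,t}=(S_{i,t-1},A_{i,t-1},S_{i,t})$. Except in Theorem 1, the state and action spaces are finite, with at least two states.

The reward $R(s,a,s')$, the discount factor $\gamma<1$ and a behaviour policy $\pi^b\ge\kappa>0$ are known. Current transition functions belong to $\Theta=\{p:p(s'|s,a)\ge\kappa\}$, with $\kappa$ known. We use $\|\cdot\|$ for the maximum norm.

***Policy.*** Let $\Pi$ be the set of deterministic stationary policies. For a fixed initial distribution $\nu$, let $J_p(\pi)$ be the discounted value of $\pi$ under $p$. Let $V_p^\pi$ be its value function, and let $d_p^\pi(s,a)=\sum_{t\ge0}\gamma^t\mathbb P_p^\pi(S_t=s,A_t=a)$.

***Regret.*** The subjects form clusters $\mathcal C_1,\dots,\mathcal C_K$ with current transition functions $p_1,\dots,p_K$. A possibly randomised rule gives subject $i$ a policy $\widehat\pi_i\in\Pi$, and
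$$\mathrm{Regret}=\frac1N\sum_k\sum_{i\in\mathcal C_k}\mathbb E\Big[\max_{\pi\in\Pi}J_{p_k}(\pi)-J_{p_k}(\widehat\pi_i)\Big].$$
Changes after time $T$ are not counted.

***Comparing two policies.*** For $\pi_1,\pi_2\in\Pi$, put $\Delta(p)=J_p(\pi_1)-J_p(\pi_2)$. Let $\mu_p$ be the stationary state-action distribution under $(\pi^b,p)$, and define
$$\phi_p(s,a,s')=\sum_{j=1}^2(-1)^{j-1}\frac{d_p^{\pi_j}(s,a)}{\mu_p(s,a)}\big\{R(s,a,s')+\gamma V_p^{\pi_j}(s')-V_p^{\pi_j}(s)\big\}.$$
This weighted temporal difference error has mean zero given $(s,a)$. Its stationary variance $\sigma^2(p)$ is the usual efficiency bound for $\Delta$ (Kallus and Uehara, 2022). Subtracting Bellman equations gives
$$\Delta(p')-\Delta(p)=\sum_{s,a,s'}\mu_p(s,a)(p'-p)(s'|s,a)\,\phi_p(s,a,s')+O(\|p'-p\|^2).\tag{1}$$

### 2.2 Asynchronous environments

A trajectory has *present* $p$ and *age* $\tau\in\{1,\dots,T\}$ if, given $\tau$ and the history up to $S_{T-\tau}$, its last $\tau$ transitions are generated by $(\pi^b,p)$. The age is unobserved. Given $\tau$, the earlier states and actions may have any distribution. Such a past is a mixture of deterministic paths, and hence of time-varying Markov models.

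**Assumption 1 (Asynchronous changes).** Each subject in $\mathcal C_k$ has present $p_k$, and its age satisfies $\mathbb P(\tau_i\le j)\le\lambda j$ for $1\le j<T$.

We write $\mathcal P_\lambda(p)$ for the resulting set of trajectory laws. Different subjects may have different laws. The assumption covers a constant hazard $\lambda$ of change. It also covers ages uniform on $\{1,\dots,T\}$, with $\lambda=1/T$. The bound $\lambda$ is known, and we put
$$r_n=\lambda^{1/2}n^{-1/4}.$$

## 3 Policy learning by reflection

### 3.1 Limitations of data rectangles

Under a constant hazard, and for $T\ge1/\lambda$, the staircase of a cluster of size $n$ holds order $n/\lambda$ transitions. Its best rectangle holds at most $n+1/\lambda$ in expectation. For $n\le1/\lambda$, the rectangle is therefore worth about as much as a single subject.

A better procedure must read past some change points. It must then limit the influence of the data that precede them.

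### 3.2 The main idea: two reflecting barriers

The calculation in this subsection is informal and is not used in the proofs.

Suppose each current transition supplies an increment with unit variance and small mean $\delta>0$. Accumulate these increments forward in time, reflecting at $\pm b$. In equilibrium, the accumulator has mean about $\frac23b^2\delta$ and standard deviation about $b/\sqrt3$.

The worst that a past can do is to leave the accumulator at $-b$. This effect fades over order $b^2$ steps. Summed over the possible ages, it lowers the mean by $\frac23\lambda b^3$. The average over $n$ subjects therefore has worst-case signal-to-noise ratio
$$\frac{2}{\sqrt3}\sqrt n\,b(\delta-\lambda b).$$
Its maximum over $b$ is $\sqrt n\,\delta^2/(\sqrt{12}\lambda)$, which equals $\theta^2/\sqrt{12}$ when $\delta=\theta r_n$. This suggests the constant
$$C_*=\max_{\theta>0}\ \theta\,\Phi\big(-\theta^2/\sqrt{12}\big)\approx0.407,\qquad\text{attained at }\theta_*\approx1.251,\tag{2}$$
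where $\Phi$ is the standard normal distribution function.

For comparison, a majority vote on the signs of the subjects' last $h$ increments has ratio $\sqrt n(\delta\sqrt{2h/\pi}-\lambda h)\le\sqrt n\,\delta^2/(2\pi\lambda)$. It would need $\pi^2/3$ times as many subjects.

### 3.3 The detailed algorithm

Fix a large constant $M$. Let $\mathsf X$ be Brownian motion reflected in $[-1,1]$, started at zero and driven by $\mathsf W$. Put $a_M=\mathbb E(\mathsf X_M\mathsf W_M)$ and $v_M=\mathbb E\mathsf X_M^2$. Set
$$m=\lceil\log^2N\rceil,\qquad h=\lceil1/(\lambda\sqrt N)\rceil,\qquad \varrho=m^{-1/8}.$$

For $\ell\in\{m,h\}$, let $\ell'=\lfloor\kappa^2\ell/2\rfloor$. Within the last $\ell$ transitions of subject $i$, take the first $\ell'$ visits to $(s,a)$, or all of them if there are fewer. Let $Y_i^\ell(s,a,s')$ count those followed by $s'$, and put $\bar p_i=Y_i^m/m'$.

- **Step 1: Clustering.** Draw a random pilot set $\mathcal I$ of $\lfloor N/M\rfloor$ subjects, and measure distances between subjects by $\|\bar p_i-\bar p_j\|$. Look for a remaining pilot subject with at least $N^{3/4}$ remaining pilot subjects within distance $2\varrho$. Remove all remaining pilot subjects within $4\varrho$ of it as a new group $\mathcal G_k$. Repeat until no such subject exists.

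- **Step 2: Pilot estimation.** For each group and each $(s,a,s')$, fit $\mathrm{Bin}(h',\cdot)$ to $\{Y_i^h(s,a,s'):i\in\mathcal G_k\}$ by minimum Kolmogorov distance. Let $\tilde p_k$ be a point of $\Theta$ nearest to the fitted array. Assign every subject to the $k$ that minimises $\|\bar p_i-\tilde p_k\|$.

- **Step 3: Reflection.** Fix $k$ and write $\tilde p=\tilde p_k$. Let $\pi_1,\pi_2$ be the two best policies under $\tilde p$, listed according to a fixed ordering of $\Pi$. Put
$$\tilde\sigma=\sigma(\tilde p),\quad \xi=\phi_{\tilde p}/\tilde\sigma,\quad b=\tfrac12\theta_*\lambda^{-1/2}\{(M-1)|\mathcal G_k|\}^{-1/4},\quad H=\lceil Mb^2\rceil.$$
Starting from $X_{i,T-H}=0$, compute
$$X_{i,t}=\max\big[-1,\ \min\{1,\ X_{i,t-1}+\xi(O_{i,t})/b\}\big].\tag{3}$$
Set $\psi_i=X_{i,T}-g(S_{i,T-H})$. Here $g(s)$ is the expected final value of (3) when the $H$ transitions start at $s$ and follow $(\pi^b,\tilde p)$.

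- **Step 4: Policy learning.** Let $\bar\psi$ be the average of $\psi_i$ over the non-pilot subjects assigned to $k$. Compute the one-step estimator
$$\widehat\Delta=\Delta(\tilde p)+\frac{\tilde\sigma}{a_Mb}\,\bar\psi .$$
The correction is taken to be zero if $\tilde\sigma=0$ or the average is empty.

- **Output** $\pi_1$ for all subjects assigned to $k$ if $\widehat\Delta\ge0$, and $\pi_2$ otherwise. If Step 1 finds no group, output any policy.

## 4 Theory

We first show that reflection is exactly optimal in a class of testing problems. We then turn to regret.

### 4.1 Least favourable pasts

In this subsection the state and action spaces may be general. Let $p_-$ and $p_+$ be mutually absolutely continuous transition functions, with likelihood ratio $L(s,a,s')=dp_+/dp_-$.

**Assumption 2 (Equally informative transitions).** The law of $L(s,a,S')$ under $S'\sim p_-(\cdot|s,a)$ does not depend on $(s,a)$.

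The same then holds under $p_+$. An example is the sign of a treatment effect in the model $S'=f(S,A)\pm A\delta+\text{Gaussian noise}$, with $A\in\{-1,1\}$.

Let $G$ be nonincreasing, with $G(0)=G(1)=1$ and $G(T)>0$. Let $\mathcal P^\pm$ consist of all trajectory laws with present $p_\pm$ whose age satisfies $\mathbb P(\tau\ge j)\ge G(j)$ for every $j\le T$.

**Theorem 1.** *Suppose Assumption 2 holds. There are laws $Q^\pm\in\mathcal P^\pm$ and deterministic barriers $0\le\alpha_t\le1\le\beta_t\le\infty$ such that $dQ^+/dQ^-=\Lambda_T$, where*
$$\Lambda_0=1,\qquad\Lambda_t=\max\big[\alpha_t,\ \min\{\beta_t,\ \Lambda_{t-1}L(O_t)\}\big].$$
*Within $\mathcal P^-$, the law $Q^-$ makes $\Lambda_T$ stochastically largest. Within $\mathcal P^+$, the law $Q^+$ makes it stochastically smallest.*

*Consequently, consider testing that all $N$ subjects have laws in $\mathcal P^-$ against the alternative that all have laws in $\mathcal P^+$. For every $N$ and every level, a randomised threshold test based on $\sum_i\log\Lambda_{i,T}$ maximises the worst-case power.*

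The barriers are given by (4) in the Appendix and depend on neither $N$ nor the level. Huber's test clips individual increments. Here the running total is clipped, because a change point puts the entire preceding history in doubt.

### 4.2 Regret analysis

Assumption 2 is not needed from here on. Table 1 summarises the findings for one cluster with two competing policies.

**Table 1.** Worst-case regret with constant hazard $\lambda=1/T$, under the conditions below. The last row is the usual parametric rate.

| Available information | Regret |
|---|---|
| The true best data rectangle | at least of order $(N+T)^{-1/2}$ |
| All data | of order $T^{-1/2}N^{-1/4}$ |
| All data and all change points | of order $(NT)^{-1/2}$ |

Fix distinct $p_1^\circ,\dots,p_K^\circ$ whose entries exceed $\kappa$, and cluster sizes with $N_k/N\to w_k>0$. Let $\mathcal E_N$ be the set of environments satisfying Assumption 1 with $|\mathcal C_k|=N_k$ and $\|p_k-p_k^\circ\|\le\epsilon_N$. Here $\epsilon_N\to0$, arbitrarily slowly, and $\epsilon_N/r_N\to\infty$.

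**Assumption 3 (Sample size).** For some fixed $c_0$, we have $N^{-c_0}\le\lambda\le N^{-1/2}\log^{-5}N$. Also $T\lambda\sqrt N\to\infty$.

For $\lambda=1/T$, this says that $T$ lies between $\sqrt N\log^5N$ and a power of $N$.

**Assumption 4 (Simple ties).** For each $k$, one of the following holds.

- There is a unique optimal policy in $\Pi$ under $p_k^\circ$. We then put $\sigma_k=0$.
- There are exactly two optimal policies, and for this pair $\sigma_k:=\sigma(p_k^\circ)>0$.

**Theorem 2.** *Under Assumptions 1, 3 and 4, as $N\to\infty$,*
$$\frac1{r_N}\inf_{\text{rules}}\ \sup_{\mathcal E_N}\mathrm{Regret}\ \longrightarrow\ C_*\sum_{k=1}^Kw_k^{3/4}\sigma_k .$$
*More precisely:*

*(a) The lower bound holds even for rules that know the clusters and the $p_k^\circ$.*

*(b) The algorithm of Section 3.3 has limit superior at most $C_M\sum_kw_k^{3/4}\sigma_k$. The constants $C_M$ are universal, and $C_M\to C_*$ as $M\to\infty$.*

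*(c) Without Assumption 4, the policies optimal for the pilot estimators have regret $O(r_N)$.*

The next result quantifies the cost of the rectangle.

**Proposition 1.** *In the setting of Theorem 2, suppose some $\sigma_k>0$ and $\epsilon_N\ge(N+1/\lambda)^{-1/2}$. Consider any rule that is given the clusters and the best data rectangles, and uses only the data inside them. Its worst-case regret is at least $c(N+1/\lambda)^{-1/2}$ for some $c>0$.*

This exceeds $r_N$ by a factor of order $(\lambda\sqrt N+N^{-1/2})^{-1/2}$, which diverges. The factor is of order $N^{1/4}$ when $N\le1/\lambda$.

The sharp lower bound uses the full freedom of the past, including its actions. The rate does not need this freedom.

**Proposition 2.** *Let $N\to\infty$ with $\lambda\sqrt N\to0$. There is a problem with one cluster, two states and two actions whose minimax regret is at least $(C_*+o(1))r_N$ under the following restrictions: actions are fair coin flips at all times, and every past and present transition probability lies in $[1/4,3/4]$.*

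We do not determine the constant for ties among three or more policies, or the cost of not knowing $\lambda$. Pasts known to be constant over long intervals form a smaller model, in which faster rates may be possible.

## Appendix A: Notation, lemmas and proofs

### A.1 Notation and cited results

For a law $Q$ of histories, $Q\otimes p$ denotes its extension by one transition from $(\pi^b,p)$. Constants $c,C>0$ may change between lines and may depend on $M$. An event is *negligible* if its probability is $O(N^{-a})$ for every $a$. We use three published results.

- **(F1)** Consider an array of vector martingale differences, bounded by constants that tend to zero. If the predictable covariation converges in probability to $t\Sigma$ for each $t$, the partial sums converge weakly to Brownian motion with covariance $\Sigma$ (Ethier and Kurtz, 1986, Theorem 7.1.4).
- **(F2)** The Skorokhod reflection map on $[-1,1]$ is Lipschitz in the uniform norm (Kruk et al., 2007). It sends a step function to the recursion (3), and Brownian motion to reflected Brownian motion.
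- **(F3)** The empirical distribution function of $n$ i.i.d. variables is farther than $x$ from the true one with probability at most $2e^{-2nx^2}$ (Massart, 1990).

### A.2 Proof of Theorem 1

**Step 1: A recursive description of the model.** An age remains a valid age if it is reduced using independent randomisation. We may therefore assume $\mathbb P(\tau\ge j)=G(j)$.

Put $1-\varepsilon_t=G(T-t+1)/G(T-t)$. Let $\mathcal P_0^\pm$ contain all laws of $S_0$, and let
$$\mathcal P_t^\pm=\big\{(1-\varepsilon_t)\,Q\otimes p_\pm+\varepsilon_t\Gamma:\ Q\in\mathcal P_{t-1}^\pm,\ \Gamma\text{ any law of histories up to }S_t\big\}.$$
Since $\prod_{t>T-j}(1-\varepsilon_t)=G(j)$, unrolling the recursion gives $\mathcal P^\pm=\mathcal P_T^\pm$.

**Step 2: Construction.** Take any $Q_0^+=Q_0^-$. Given $Q_{t-1}^\pm$ with ratio $\Lambda_{t-1}$, put $F^\pm=Q_{t-1}^\pm\otimes p_\pm$. Their ratio is $\Lambda'=\Lambda_{t-1}L(O_t)$. With expectations under $F^-$, choose $\alpha_t\in[0,1]$ and $\beta_t\in[1,\infty]$ so that
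$$\mathbb E\max(\Lambda',\alpha_t)=\mathbb E\max(1,\Lambda'/\beta_t)=z_t:=\min\big\{(1-\varepsilon_t)^{-1},\ \mathbb E\max(1,\Lambda')\big\}.\tag{4}$$
This is possible because each of the first two expressions ranges continuously from $1$ to $\mathbb E\max(1,\Lambda')$. If $z_t=\mathbb E\max(1,\Lambda')$, take $\alpha_t=\beta_t=1$. Define
$$dQ_t^+=z_t^{-1}\max(\Lambda',\alpha_t)\,dF^-,\qquad dQ_t^-=z_t^{-1}\max(1,\Lambda'/\beta_t)\,dF^-.$$
These are probability measures with ratio $\Lambda_t$. They satisfy $Q_t^\pm\ge(1-\varepsilon_t)F^\pm$, so $Q_t^\pm\in\mathcal P_t^\pm$.

**Step 3: Stochastic ordering.** We use induction on $t$. There is nothing to prove if $\alpha_t=\beta_t$. Otherwise $z_t^{-1}=1-\varepsilon_t$.

Let $Q'=(1-\varepsilon_t)Q\otimes p_-+\varepsilon_t\Gamma$ belong to $\mathcal P_t^-$. By Assumption 2, under both $Q\otimes p_-$ and $F^-$, the factor $L(O_t)$ is independent of $\Lambda_{t-1}$ and has the same law. The induction hypothesis thus makes $\Lambda'$ stochastically smaller under $Q\otimes p_-$ than under $F^-$. For $\alpha_t\le x<\beta_t$,
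$$Q'(\Lambda_t\le x)\ge(1-\varepsilon_t)(Q\otimes p_-)(\Lambda'\le x)\ge(1-\varepsilon_t)F^-(\Lambda'\le x)=Q_t^-(\Lambda_t\le x).$$
Other values of $x$ are trivial. The argument for $\mathcal P_t^+$ is the same, with the events $\{\Lambda_t>x\}$.

Stochastic order is preserved by independent sums. Hence the Neyman–Pearson test between $(Q_T^-)^N$ and $(Q_T^+)^N$ has its largest size and smallest power at this pair. No test of the same level has more power there. ∎

### A.3 An auxiliary lemma for the lower bounds

**Lemma 1.** *Let $p^\circ$ be a positive transition function. Let $\xi(s,a,s')$ have mean zero given $(s,a)$ and stationary variance one under $p^\circ$. Fix $\theta>0$ and $\chi>1$. Put $\delta=\theta r_n$ and $p_\pm=p^\circ(1\pm\delta\xi)$.*

*Suppose $n\to\infty$ and $\lambda\sqrt n\to0$. Then, for any sequence $T$, there are $Q^\pm\in\mathcal P_\lambda(p_\pm)$ such that every test between $(Q^-)^n$ and $(Q^+)^n$ has average error at least $\Phi(-\chi\theta^2/\sqrt{12})-o(1)$.*

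*Proof.* Put $\eta=\chi\delta^2/(2\lambda)=\chi\theta^2/(2\sqrt n)$ and $\epsilon=\delta/\eta$. Both tend to zero. The proof has four steps.

**Step 1: An eigenmeasure.** From $(s,y)$ with $|y|\le\eta$, make the following move. Draw $a\sim\pi^b(\cdot|s)$, and draw $s'$ with probability $p^\circ(s'|s,a)(1+y\delta\xi)$. Set
$$y'=\frac{y+\delta\xi}{1+y\delta\xi},\qquad y''=\max\{-\eta,\min(\eta,y')\},\qquad W=1+\frac{(|y'|-\eta)_+}{1+\eta}.$$

The operator $\mathcal Tf(s,y)=\mathbb E\{Wf(s',y'')\}$ preserves continuity, and $\mathcal T1\ge1$. So $\Xi\mapsto\Xi\mathcal T/(\Xi\mathcal T1)$ is a weakly continuous self-map of the probability measures on a compact space. By the Schauder–Tychonoff theorem it has a fixed point $\Xi$. With $(s,y)\sim\Xi$,
$$\mathbb E\{Wf(s',y'')\}=\rho\,\mathbb Ef(s,y),\qquad\rho=\mathbb EW\ge1.\tag{5}$$

**Step 2: Its asymptotics.** Write $(x,x',x'')=(y,y',y'')/\eta$ and $D=(|x'|-1)_+$. Since $W-1=\eta D/(1+\eta)$, equation (5) gives
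$$|\mathbb Ef(s',y'')-\mathbb Ef(s,y)|\le2\eta\|f\|_\infty\,\mathbb ED.\tag{6}$$
The increment $x'-x=\epsilon\xi(1-y^2)/(1+y\delta\xi)$ is $O(\epsilon)$, and so is $D$. Given $(s,y)$, this increment has mean zero and second moment $\epsilon^2\{v(s)+o(1)\}$, where $v(s)=\mathbb E_{p^\circ}(\xi^2|s)$.

Let $P^\circ$ be the state transition matrix under $(\pi^b,p^\circ)$. As $v$ has stationary mean one, there is a function $\varphi$ with $\varphi-P^\circ\varphi=v-1$. For $j\in\{2,4\}$, applying (6) to $x^{j-2}\varphi(s)$ gives $\mathbb E[x^{j-2}\{v(s)-1\}]\to0$. Taylor expansion then yields
$$\mathbb E(x'^j-x^j)=\binom j2\epsilon^2\{\mathbb Ex^{j-2}+o(1)\}.$$
On the other hand, $x'^j-x''^j=(1+D)^j-1=\{j+o(1)\}D$. Applying (6) to $x^j$, we obtain
$$\binom j2\epsilon^2\{\mathbb Ex^{j-2}+o(1)\}=\{j+o(1)\}\,\mathbb ED.$$
The case $j=2$ gives $\mathbb ED\sim\epsilon^2/2$. Together with the case $j=4$, this shows
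$$\rho-1\sim\frac{\eta\epsilon^2}2=\frac\lambda\chi,\qquad\mathbb Ex^2\to\frac13.\tag{7}$$

**Step 3: The two laws.** Give the statistician an additional variable $y_0$ for each subject, which can only make testing easier. Let $\bar Q_0=\Xi$ be the law of $(S_0,y_0)$. Obtain $\bar Q_t$ from $\bar Q_{t-1}$ by making one move, setting $y_t=y''$ and multiplying by the density $W/\rho$. By (5) and induction, $\bar Q_t$ is a probability measure under which $(S_t,y_t)\sim\Xi$.

With $\bar y=\mathbb E_\Xi y$, define the probability measures
$$dQ_t^\pm=\frac{1\pm y_t}{1\pm\bar y}\,d\bar Q_t.$$
For both signs we have $W(1\pm y'')\ge1\pm y'$ and $(1\pm y')(1+y\delta\xi)=(1\pm y)(1\pm\delta\xi)$. Therefore
$$Q_t^\pm\ge\rho^{-1}Q_{t-1}^\pm\otimes p_\pm .$$

Put $Q^\pm=Q_{T-1}^\pm\otimes p_\pm$. Unrolling the last display shows that $Q^\pm$ has present $p_\pm$ and an age with $\mathbb P(\tau\le j)=1-\rho^{-j}$ for $j<T$. By (7), this is eventually at most $1-(1-\lambda)^j\le\lambda j$. So the trajectory marginals belong to $\mathcal P_\lambda(p_\pm)$.

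**Step 4: The testing error.** Uniformly over the sample space,
$$\ell:=\log\frac{dQ^+}{dQ^-}=\log\frac{1+y_{T-1}}{1-y_{T-1}}-\log\frac{1+\bar y}{1-\bar y}+O(\delta)=2(y_{T-1}-\bar y)+o(\eta).$$
Since $dQ_{T-1}^\pm/d\bar Q_{T-1}=1+O(\eta)$, we have
$$n\mathbb E_\pm\ell^2=4n\eta^2\{\mathrm{Var}_\Xi(x)+o(1)\}.$$
Pass to a subsequence along which this converges to $I$. By (7), $I\le\chi^2\theta^4/3$.

Expanding $\mathbb E_\pm e^{\mp\ell}=1$ gives $n\mathbb E_\pm\ell\to\pm I/2$. By Lindeberg's theorem, the total log-likelihood ratio converges to $\mathcal N(\pm I/2,I)$. The smallest average error thus tends to $\Phi(-\sqrt I/2)$, which is at least $\Phi(-\chi\theta^2/\sqrt{12})$. ∎

### A.4 Auxiliary lemmas for the upper bound

**Lemma 2.** *Let $u(t,x)$ be the mean at time $t$ of Brownian motion reflected in $[-1,1]$ and started at $x$. Then $U(t)=u(t,1)=-u(t,-1)$ is positive and decreasing, with $\int_0^\infty U=2/3$. Moreover, $a_M\to2/3$ and $v_M\to1/3$.*

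*Proof.* With $\omega_j=(j+\frac12)\pi$, the heat equation with Neumann boundary conditions gives
$$u(t,x)=\sum_{j\ge0}2(-1)^j\omega_j^{-2}e^{-\omega_j^2t/2}\sin(\omega_jx).$$
This proves the claims about $U$, since $\sum_j4\omega_j^{-4}=2/3$. The law of $\mathsf X_t$ tends to the uniform distribution, so $v_M\to1/3$.

The derivative $u_x$ solves the heat equation with zero boundary values and initial value one. Hence $0\le u_x\le\min(1,Ce^{-ct})$. Itô's formula gives $\mathsf X_M=\int_0^Mu_x(M-t,\mathsf X_t)\,d\mathsf W_t$. By dominated convergence,
$$a_M=\int_0^M\mathbb E\,u_x(t,\mathsf X_{M-t})\,dt\ \longrightarrow\ \int_0^\infty\frac12\int_{-1}^1u_x(t,x)\,dx\,dt=\frac23.\qquad∎$$

**Lemma 3.** *Fix $M$ and a pair of policies with $\sigma(p^\circ)>0$. Consider deterministic sequences with $p,\tilde p\in\Theta$, $H\le T$ and*
$$\tilde p\to p^\circ,\qquad b\to\infty,\qquad b\|p-\tilde p\|\to0,\qquad\lambda b^2\to0.$$
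*Uniformly over $\mathcal P_\lambda(p)$, the statistic $\psi$ of Step 3 satisfies $\mathrm{Var}(\psi)\to v_M$ and*
$$\Big|\mathbb E\psi-a_Mb\,\frac{\Delta(p)-\Delta(\tilde p)}{\tilde\sigma}\Big|\le\Big\{\frac23+o(1)\Big\}\lambda b^2+o(b\|p-\tilde p\|).$$

*Proof.* **Step 1: Transitions from $\tilde p$.** Start from any state. The $\xi(O_t)$ are bounded martingale differences with stationary variance one. The chains with transition functions in $\Theta$ are uniformly ergodic, so their predictable variations obey the law of large numbers.

By (F1) and (F2), the recursion (3), on the time scale $b^2$ and from any fixed starting value, converges weakly to reflected Brownian motion. In particular $g(s)\to0$. When the recursion starts at $\pm1$, its mean after $j$ steps is $\pm U(j/b^2)+o(1)$, uniformly in $j\le H$.

**Step 2: Transitions from $p$.** Put $d=\|p-\tilde p\|$ and $\zeta=(p/\tilde p-1)/d$, with $\zeta=0$ if $d=0$. Under $\tilde p$, the $\zeta(O_t)$ are bounded martingale differences.

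The likelihood ratio $L_t=\prod_{j\le t}\{1+d\zeta(O_j)\}$ satisfies $\mathbb E_{\tilde p}(L_t-1)^2\le Cd^2H$ for $t\le H$, and this bound tends to zero. So the limits of Step 1 also hold under $p$. Moreover,
$$L_H-1-d\sum_{t\le H}\zeta(O_t)=d\sum_{t\le H}(L_{t-1}-1)\zeta(O_t)$$
has $L^2$ norm $O(d^2H)=o(db)$. From each initial state, $\psi$ has mean exactly zero under $\tilde p$. Hence
$$\mathbb E_p\psi=db\ \mathbb E_{\tilde p}\Big\{\psi\cdot b^{-1}\sum_{t\le H}\zeta(O_t)\Big\}+o(db).$$

Let $\varkappa$ be the stationary mean of $\xi\zeta$ under $\tilde p$, and take any subsequence on which $\zeta$ converges. By (F1), the rescaled sums of $(\xi,\zeta)$ converge jointly to $(\mathsf W,\ (\lim\varkappa)\mathsf W+\mathsf W')$, where $\mathsf W'$ is centred and independent of $\mathsf W$. The product in braces is bounded in $L^2$, so its mean is $\varkappa a_M+o(1)$.

By (1), $d\varkappa=\{\Delta(p)-\Delta(\tilde p)\}/\tilde\sigma+O(d^2)$. Thus, from every initial state,
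$$\mathbb E_p\psi=a_Mb\{\Delta(p)-\Delta(\tilde p)\}/\tilde\sigma+o(db).\tag{8}$$

**Step 3: Recent changes.** Conditionally on $\tau\ge H$, equation (8) applies. Since $\mathbb P(\tau<H)\le\lambda H\to0$ and $|\psi|\le2$, the claim about the variance follows.

Now condition on $\tau=j<H$ and the history up to $T-j$. The recursion is monotone in its starting value, so $X_T$ lies between the two recursions restarted from $-1$ and $1$ at time $T-j$. The conditional mean of $\psi$ is therefore at most $U(j/b^2)+o(1)$ in absolute value. Since $U$ decreases, summation by parts and Assumption 1 give
$$\sum_{1\le j<H}\mathbb P(\tau=j)\,U(j/b^2)\le\lambda\sum_{1\le j<H}U(j/b^2)\le\tfrac23\lambda b^2.$$
The $o(1)$ terms contribute $o(\lambda b^2)$. ∎

Call a subject $i\in\mathcal C_k$ *good* if $\|\bar p_i-p_k\|\le\varrho$, and *bad* otherwise. Let $B$ be the number of bad subjects.

**Lemma 4.** *Under Assumptions 1 and 3, uniformly over $\mathcal E_N$, we have $\mathbb EB=o(Nr_N)$ and $\mathbb EB^2=o(N)$. There is also an event $\Omega$, determined by the pilot sample and with negligible complement, on which the following hold after relabelling.*

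- *Step 1 finds exactly $K$ groups, and $|\mathcal G_k|\sim N_k/M$.*
- *Every good subject is assigned correctly.*
- *$\|\tilde p_k-p_k\|\le r_N\log N$ for every $k$.*

*In addition, $\mathbb E(\|\tilde p_k-p_k\|^2;\Omega)\le Cr_N^2$.*

*Proof.* **Step 1: Binomial counts.** Suppose $\tau_i\ge\ell$. The number of visits to $(s,a)$ in the window stochastically dominates $\mathrm{Bin}(\ell-1,\kappa^2)$. It falls below $\ell'$ with probability at most $e^{-c\ell}$.

If the chain is continued beyond $T$, the successors of its first $\ell'$ visits are i.i.d., by the strong Markov property. So the law of $Y_i^\ell(s,a,s')$ is within total variation distance $\lambda\ell+e^{-c\ell}$ of $\mathrm{Bin}(\ell',q)$, where $q=p_k(s'|s,a)$.

By Hoeffding's inequality, a subject is bad with probability at most $C(\lambda m+e^{-cm^{3/4}})\le C\lambda m$. Assumption 3 makes $\lambda m$ both $o(r_N)$ and $o(N^{-1/2})$. Independence gives the bounds on $B$. By Chernoff's inequality, $\{B>\sqrt N\}$ is negligible.

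**Step 2: The groups.** Outside a negligible event, $|\mathcal I\cap\mathcal C_k|=N_k/M+O(N^{2/3})$ for every $k$, and at most $\sqrt N$ pilot subjects are bad.

Any centre chosen by the algorithm is then within $2\varrho$ of a good subject of some cluster. Its group contains all good pilot subjects of that cluster. Since $\varrho\to0$, it contains no good subject of another cluster. As long as the good subjects of a cluster remain, each of them qualifies as a centre. Hence there are exactly $K$ groups, and $\mathcal G_k$ differs from $\mathcal I\cap\mathcal C_k$ by at most $\sqrt N$ subjects.

**Step 3: The estimators.** Given $\mathcal I$, couple the counts $Y_i^h(s,a,s')$ for $i\in\mathcal I\cap\mathcal C_k$ with i.i.d. binomials. As $\lambda h=O(N^{-1/2})$, they disagree for at most $C\sqrt N$ subjects outside a negligible event.

Let $\mathsf D$ be the Kolmogorov distance between $\mathrm{Bin}(h',q)$ and the empirical law over $\mathcal G_k$. On the event of Step 2, (F3) shows that $\sqrt N\,\mathsf D>C+x$ has probability at most $2e^{-cx^2}$ plus a negligible term. The fitted binomial is within $2\mathsf D$ of $\mathrm{Bin}(h',q)$.

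For $j=\lfloor h'q\rfloor$ and $|z-q|\le h'^{-1/2}$, Stirling's formula gives
$$\frac{d}{dz}\mathbb P\{\mathrm{Bin}(h',z)>j\}=h'\,\mathbb P\{\mathrm{Bin}(h'-1,z)=j\}\ge c\sqrt h,$$
uniformly in $q\in[\kappa,1-\kappa]$. By monotonicity in $z$, the fitted value $\check q$ satisfies $\min(1,\sqrt h\,|\check q-q|)\le C\mathsf D$.

Let $\Omega$ be the event of Step 2, intersected with the events $\mathsf D\le N^{-1/2}\log^{3/4}N$ for all $k$ and $(s,a,s')$. Its complement is negligible, and on it $|\check q-q|\le C\mathsf D/\sqrt h$. Projection onto $\Theta$ at most doubles the maximum error, and $(Nh)^{-1/2}\le r_N$. This proves both bounds on $\tilde p_k$. Good subjects are assigned correctly because the $p_k^\circ$ are distinct. ∎

### A.5 Proof of Theorem 2

**Part (a).** Fix and reveal the partition. For each $k$ with $\sigma_k>0$, apply Lemma 1 with $n=N_k$, $\theta=\theta_*$ and $\xi=\phi_{p_k^\circ}/\sigma_k$. Choose between the two laws by a fair coin, independently across clusters. These environments belong to $\mathcal E_N$ for large $N$.

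By (1), $\Delta(p_\pm)=\pm\delta\sigma_k+O(\delta^2)$. Under $p_+$, every policy other than $\pi_1$ loses at least $\{1+o(1)\}\delta\sigma_k$. Under $p_-$, the policy $\pi_1$ loses this amount. Each $\widehat\pi_i$ with $i\in\mathcal C_k$ thus defines a test of the sign, about which the other clusters carry no information. The average regret is at least
$$\sum_kw_k\sigma_k\,\theta_*r_{N_k}\big\{\Phi(-\chi\theta_*^2/\sqrt{12})-o(1)\big\}.$$
Since $r_{N_k}\sim w_k^{-1/4}r_N$, letting $\chi\downarrow1$ proves the lower bound.

**Part (c).** By Lemma 4, the bad subjects and the complement of $\Omega$ together contribute $o(r_N)$ to the regret. Values are Lipschitz in $p$, so a policy optimal for $\tilde p_k$ loses at most $C\|\tilde p_k-p_k\|$. The second moment bound of Lemma 4 completes the proof.

**Part (b).** Take any sequence of environments in $\mathcal E_N$. As in part (c), it suffices to bound the loss, on $\Omega$, of the policy selected for group $k$. Write $p=p_k$.

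Suppose first that the optimal policy at $p_k^\circ$ is unique. The correction in Step 4 is $O(1/b)=o(1)$, so this policy is eventually selected. It is also optimal under $p$.

Otherwise, Step 3 eventually selects the two tied policies, one of which is optimal under $p$. The loss is $|\Delta(p)|$ when the sign decision is wrong, and zero otherwise. Put $n=(1-1/M)N_k$ and $\beta_*=\theta_*/2$. On $\Omega$,
$$\lambda b\sim\beta_*r_n,\qquad\frac1{b\sqrt n}\sim\frac{r_n}{\beta_*},\qquad\lambda b^2=O(N^{-1/2}),\qquad b\|\tilde p-p\|=O(N^{-1/2}\log N).$$
Also $b\to\infty$ and $H\le T$ eventually, by Assumption 3. Lemma 3 therefore applies conditionally on the pilot sample, uniformly on $\Omega$.

Decompose
$$\frac{\widehat\Delta-\Delta(p)}{\sigma_kr_n}=E_1+E_2+E_3.$$
Here $E_1$ and $E_2$ are the conditional bias and the centred part of the estimator that averages over $\mathcal C_k\setminus\mathcal I$. The term $E_3$ accounts for using the assigned set instead. We treat them in turn.

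- By Lemma 3, $|E_1|\le2\beta_*/(3a_M)+o(1)\,(1+\|\tilde p-p\|/r_N)$. By Lemma 4, the last term tends to zero in $L^2$ on $\Omega$.
- The $\psi_i$ are conditionally independent and bounded. By Lemma 3 and Lindeberg's theorem, $E_2$ converges to $\mathcal N\{0,\,v_M/(a_M\beta_*)^2\}$, and its second moment is bounded.
- The two index sets differ by at most $B$ subjects. So $|E_3|\le CB/\sqrt N$, which tends to zero in $L^2$.

Pass to a subsequence on which $|\Delta(p)|/(\sigma_kr_n)\to\theta\in[0,\infty]$. If $\theta=\infty$, Chebyshev's inequality bounds the expected loss by $Cr_n^2/|\Delta(p)|=o(r_n)$. If $\theta<\infty$, the expected loss divided by $\sigma_kr_n$ has limit superior at most
$$f_M(\theta)=\theta\,\Phi\Big\{-\frac{\beta_*(a_M\theta-2\beta_*/3)}{\sqrt{v_M}}\Big\}.$$
Summing over clusters gives the stated bound with $C_M=(1-1/M)^{-1/4}\sup_{\theta\ge0}f_M(\theta)$.

It remains to find the limit of $C_M$. By Lemma 2, $f_M$ converges uniformly on $[0,\infty)$ to
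$$f(\theta)=\theta\,\Phi\big\{-(2\theta_*\theta-\theta_*^2)/\sqrt{12}\big\}.$$
The line $2\theta_*\theta-\theta_*^2$ is tangent to $\theta^2$ at $\theta_*$. By (2), therefore, $f(\theta_*)=C_*$ and $f'(\theta_*)=0$. Since $f$ is log-concave, its maximum is $C_*$. Hence $C_M\to C_*$, and together with part (a) this proves the limit in the theorem. ∎

### A.6 Proof of Proposition 1

Take a cluster with $\sigma_k>0$ and put $n=N_k$. Give its subjects independent ages with $\mathbb P(\tau>j)=(1-\lambda)^j$ for $j<T$. Before the change, let them follow a fixed transition function other than $p_k^\circ$. The width $\tau^*=\min_i\tau_i$ satisfies
$$\mathbb E\tau^*\le\frac1{1-(1-\lambda)^n}\le1+\frac1{n\lambda}.$$

Compare the presents $p_\pm=p_k^\circ(1\pm\delta\phi_{p_k^\circ}/\sigma_k)$, conditionally on all ages. Each transition in the rectangle contributes $O(\delta^2)$ to the Kullback–Leibler divergence. So does each state on its left edge. Indeed, the two laws of that state are either equal, or are bounded below by $\kappa$ and differ by $O(\delta)$ by uniform ergodicity.

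The total divergence is thus at most $C\delta^2(n+1/\lambda)$. Take $\delta=c(N+1/\lambda)^{-1/2}$ with $c$ small. By Pinsker's inequality, every test has average error at least $1/4$. The reduction in part (a) of Theorem 2 completes the proof. ∎

### A.7 Proof of Proposition 2

Apply Lemma 1, with $n=N$ and $\theta=\theta_*$, to a chain on $\{-1,1\}$ with one action, $p^\circ\equiv1/2$ and $\xi=s'$. This gives two laws for an age $\tau$ and a sign sequence $(Z_t)$. Given $\tau$ and the earlier signs, the last $\tau$ signs are i.i.d. with mean $\pm\delta$.

Now take states and actions in $\{-1,1\}$, reward $R=s'$ and uniform $\nu$. Draw $S_0$ and all actions by independent fair coins. Let $S_t=1$ with probability $1/2+A_{t-1}Z_t/4$.

Given $\tau$ and the signs up to time $T-\tau$, this is a Markov decision process. Its past transition probabilities lie in $\{1/4,3/4\}$, and its present is $p_\pm(1|s,a)=1/2\pm a\delta/4$. The data are obtained from $(Z_t)$ by the same randomisation under both hypotheses, so the testing bound of Lemma 1 applies to them.

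At either state, the wrong action loses $\delta$ at the first step. No policy can recover this loss later, because the largest expected one-step reward is the same in both states. The average regret is therefore at least $\delta\{\Phi(-\chi\theta_*^2/\sqrt{12})-o(1)\}$. Letting $\chi\downarrow1$ gives the result. ∎
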